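# Ordering-Free Inference at the Root-$n$ Rate from Nested Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized subsampling tests of Song (2016) and Leung (2022) need no knowledge of which observations are dependent, but they converge more slowly than $\sqrt n$. This paper determines when the loss can be removed entirely, for data that arrive in known waves and whose long-run variance is stable as the sample grows. With cumulative sample sizes $0=n_0<n_1<\dots<n_K=n$, the answer depends on
$$\nu=\sum_{k=1}^K\frac{n_k-n_{k-1}}{n_k+n_{k-1}},$$
which is about $\frac12\log n$ when the full order of collection is recorded. If $\nu\to\infty$, then under moment and local dependence conditions and a central limit theorem, a $t$-test without tuning parameters has the local power of the test with known variance. If $\nu$ is bounded, no valid test achieves this, even for Gaussian data that are dependent only in disjoint pairs. For stable Gaussian data with bounded covariance spectrum and $\nu\to\infty$, the minimax risk for the long-run variance is asymptotically that of $\nu$ independent normal observations. For dependency graphs of bounded degree with polynomially fast stabilization, an interval with coverage error $o(1/\nu)$ is longer than the known-variance interval by a fraction $O(1/\nu)$. Near Gaussian independence its constant is optimal among translation-equivariant intervals centered at the sample mean. An extension covers estimators with an unknown polynomial rate of convergence.

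**Key words.** Ordering-Free Inference; Local Dependence; Long-Run Variance; Nested Subsamples; Local Asymptotic Normality

**JEL Classification:** C12, C13, C21

> *We interpret this as the cost of dependence robustness.*
> Leung (2022), on the slow convergence of resampled statistics

## 1. Introduction

A researcher who holds a large file of crawled accounts often expects each record to be correlated with a few others, without being able to say which. The sample mean may well be asymptotically normal. Its variance, however, is a sum of covariances over pairs that she cannot identify. Song (2016) avoided estimating this variance by building tests from random subsamples. His tests have only trivial power against alternatives of order $n^{-1/2}$, and both he and Leung (2022) view the slower rate as the cost of not knowing the dependence ordering.

This paper asks whether that cost must be paid. Random subsampling discards something that many such files contain, namely the order in which the records were collected. This order need not resemble the dependence ordering. In a breadth-first crawl, the neighbors of the millionth record can be a million positions away. But the first thousand records are themselves a smaller crawl. If the crawler behaves steadily, their mean has about the same long-run variance as the mean of the whole file. Moreover, local dependence makes the means of two nested samples of very different sizes nearly independent, wherever the dependent pairs lie. A single growing sample therefore contains replications of itself at different scales.

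The main results count these replications exactly. The count is the number $\nu$ in the abstract, and it plays the role of Student's degrees of freedom in three ways.

First, given stability of the long-run variance, the condition $\nu\to\infty$ is necessary and sufficient for consistent variance estimation and for testing with no loss of local power (Theorems 2.1 and 2.2). Sufficiency uses sixth moments, a bound on Song's local dependence coefficient and, for testing, asymptotic normality of the mean. If the data are the first $n$ terms of one infinite sequence, stability follows from these conditions as soon as $\sqrt n(\bar X_n-\mu)$ has a fixed normal limit.

Second, for stable Gaussian data whose covariance matrix has norm at most $B$, the minimax squared error for the long-run variance is asymptotic to $2B^2/\nu$ (Theorem 2.3).

Third, for dependency graphs of bounded degree with eighth moments and polynomially fast stabilization, ignorance of the graph lengthens a confidence interval by a fraction of order $1/\nu$. Near Gaussian independence the fraction is $z^2/(4\nu)$, where $z$ is the normal critical value. No translation-equivariant interval centered at the sample mean does better at the same coverage accuracy (Theorem 2.4). With the full order of collection, this price is the factor $1+z^2/(2\log n)$.

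The same principle gives confidence sets when the rate of convergence is an unknown power of $n$, as happens when degrees grow with the sample (Theorem 2.5).

Stability is a real restriction. It generally fails if the file has been shuffled, or if early units are systematically better connected than later ones. Randomized subsampling does not require it.

**Literature Review:** Leung (2022) extended Song's tests to any $\sqrt n$-consistent mean, with recommended tuning that gives the rates $n^{-1/4}$ and $n^{-1/3}$. Aronow, Crawford and Zubizarreta (2016) obtain conservative intervals from constraints on degrees. Li and Lunde (2026) obtain network-free inference in spatial autoregressions when the sampling fraction vanishes. Kojevnikov and Song (2023) prove that the long-run variance of one large cluster cannot be consistently estimated. Their example is not stable in the present sense, whereas the lower bounds below hold within stable models.

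Other methods need information about where dependence lies. The method of Kiefer, Vogelsang and Bunzel (2000) needs partial sums that converge to Brownian motion. That of Ibragimov and Müller (2010) needs nearly independent clusters, and Leung (2023) shows that many networks have no partition into large clusters of this kind. Neither requirement is imposed here.

Averaging over scales is not new. It originates in the almost sure central limit theorem of Brosamler (1988) and Schatte (1988); see also Berkes and Csáki (2001). Peligrad and Shao (1994) used logarithmic averages to estimate the long-run variance of stationary mixing or associated sequences. When the full order is recorded, the estimator below is essentially of their form. Theorem 2.5 combines logarithmic quantile estimation (Thangavelu, 2005; Denker and Tabacu, 2013) with the idea of estimating a rate by regression (Bertail, Politis and Romano, 1999). The contributions here are validity under an unknown dependence ordering, the characterization through $\nu$, and the sharp lower bounds. The lower bounds use a cycle expansion of a second moment, as in Bai and Hsing (2005) and Jiao, Wu and Xu (2025). They identify a likelihood ratio from its second moment in the manner of Janson (1995).

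**Organization of the Paper:** Section 2 gives the procedure, the assumptions and the results. Section 3 concludes. All proofs are in the appendix.

## 2. Nested Subsampling Inference on the Mean

### 2.1. The Basic Set-Up

Let $X_1,\dots,X_n$ be a row of a triangular array of real random variables with common mean $\mu$. The researcher knows nonrandom *checkpoints* $0=n_0<n_1<\dots<n_K=n$. The units $n_{k-1}<i\le n_k$ form the $k$-th *wave*. The checkpoints and $K$ may depend on $n$. The case $n_k=k$ is called the *full order*.

Write $[m]=\{1,\dots,m\}$, let $\bar X_m$ be the mean of the first $m$ observations, and put
$$\sigma^2(m)=\operatorname{Var}(\sqrt m\,\bar X_m),\qquad \sigma_n^2=\sigma^2(n).$$
Fix $\alpha\in(0,1)$ and let $z=\Phi^{-1}(1-\alpha/2)$. The benchmark is the *oracle* interval $\bar X_n\pm z\sigma_n/\sqrt n$ and the corresponding test of $H_0:\mu=\bar\mu$.

### 2.2. The Test Statistic

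For $1\le k\le K$, and with $a_{K+1}=1$, define
$$a_k=\frac{n_k-n_{k-1}}{n_k+n_{k-1}},\qquad w_k=\frac{a_k+a_{k+1}}2,\qquad \nu=\sum_{k=1}^K a_k .$$
For $K\ge2$, let
$$D_k=n_k(\bar X_{n_k}-\bar X_n)^2,\qquad \hat\sigma^2=\frac1{\nu-1}\sum_{k=1}^K w_kD_k,\qquad T_n(\bar\mu)=\frac{\sqrt n(\bar X_n-\bar\mu)}{\hat\sigma}.$$
The test rejects when $|T_n(\bar\mu)|>z$.

A file with no recorded history has $\nu=1$. Waves that double the sample give $\nu=1+(K-1)/3$. The full order gives $\nu=\sum_{k\le n}(2k-1)^{-1}=\frac12\log n+O(1)$.

### 2.3. Ordering-Free Local Dependence and Stability

We use the $\lambda$-coefficient of Song (2016), with no common shock and a smaller class of test functions. For disjoint sets $A_1,A_2$, let $c(A_1,A_2)$ be the largest absolute correlation between a monomial in $(X_i)_{i\in A_1}$ and a monomial in $(X_i)_{i\in A_2}$, each of degree at most three. A correlation with a constant is taken to be zero.

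Let $c(A)$ be the minimum of $c(A_1,A_2)$ over partitions of $A$ into two nonempty sets, with $c(A)=1$ for a singleton. Let $\lambda_m(r)$ be the average of $c(A)$ over the $r$-element subsets of $[m]$, and zero if $m<r$. This number does not change when the first $m$ observations are permuted.

**Assumption 2.1.** For a constant $C_0$ not depending on $n$, $\max_i\mathbf EX_i^6\le C_0$, and $\lambda_m(r)\le C_0m^{1-r}$ for $r=2,3,4$ and all $m\in\{n_1,\dots,n_K\}$.

A graph is a *dependency graph* if any two disjoint sets of units with no edge between them are independent. In that case $c(A)=0$ unless $A$ is connected. Hence the bound on $\lambda$ holds for every dependency graph of bounded degree, however its vertices are numbered. Song (2016, Lemma 2.2) gives conditions for the same rate in mixing random fields.

Stability is measured by
$$\beta_n=\frac1\nu\sum_{k=1}^K w_k\{\sigma^2(n_k)-\sigma_n^2\}.$$
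To interpret it, note that $\sigma^2(m)$ is the average over $i\le m$ of
$$\omega_i=\operatorname{Var}(X_i)+2\sum_{j<i}\operatorname{Cov}(X_i,X_j).$$
So $\beta_n$ is small when new units bring covariance at a steady average rate. It does not matter which earlier units they are correlated with.

**Example 1: Crawling a Tree.** Let the dependency graph be an infinite tree of bounded degree, with variance $\gamma_0$ at each vertex and covariance $\gamma_1$ along each edge. Take any protocol, fixed independently of the outcomes, in which each new unit is adjacent to an earlier one. The first $m$ units span $m-1$ edges, so
$$\sigma^2(m)=\gamma_0+2\gamma_1-2\gamma_1/m$$
for every such protocol.

In a breadth-first crawl of the binary tree, unit $i$ is linked to unit $\lfloor i/2\rfloor$. Only $O(b)$ linked pairs lie within $b$ positions of each other. A Bartlett kernel estimator in the order of collection, with bandwidth $b=o(n)$, therefore converges to $\gamma_0$ and misses $\gamma_1$. The two halves of the file also remain correlated in the limit when $\gamma_1\ne0$. This crawl stays stable if the covariance is any function of tree distance with finite range, since $\omega_i$ is then eventually periodic.

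**Example 2: A Random Field at Unrecorded Locations.** Let a stationary field on $\mathbb Z^d$ with absolutely summable covariances be observed on growing regions whose ratio of boundary to volume tends to zero. Then $\sigma^2(m)$ converges to the sum of the covariances. The researcher needs to know neither the locations nor $d$.

### 2.4. Asymptotic Theory

#### 2.4.1. Asymptotic Validity and Local Power

Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds and $\nu\ge2$. Then, for a constant $C$ depending only on $C_0$,*
$$\|\hat\sigma^2-\sigma_n^2\|_2\le C\nu^{-1/2}+|\beta_n|.$$

**Corollary 2.1.** *Suppose that Assumption 2.1 holds and $\nu\to\infty$.*

*(i) Suppose that $\beta_n\to0$, $\liminf\sigma_n>0$ and $\sqrt n(\bar X_n-\mu)/\sigma_n\to_dN(0,1)$. If $\sqrt n(\mu-\bar\mu)/\sigma_n\to\delta\in\mathbf R$, then $T_n(\bar\mu)\to_dN(\delta,1)$.*

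*(ii) Suppose that the data are the first $n$ terms of one infinite sequence and that $\sqrt n(\bar X_n-\mu)\to_dN(0,\sigma^2)$ for some $\sigma>0$. Then the three conditions in the first sentence of (i) hold.*

The test thus has asymptotic level $\alpha$ and the local power of the oracle test.

#### 2.4.2. Heuristics and Discussions

Put $Z_i=X_i-\mu$ and $S_m=\sum_{i\le m}Z_i$. If $\sigma^2(m)=\sigma^2$ at all checkpoints, each wave supplies an unbiased estimate
$$\frac{S_{n_k}^2-S_{n_{k-1}}^2}{n_k-n_{k-1}}$$
of $\sigma^2$. The numerator contains all $n_k^2-n_{k-1}^2$ products that involve a new unit, because any of them might carry covariance. For independent normal data these estimates are uncorrelated, with variances $2\sigma^4/a_k$. Wave $k$ is therefore worth a fraction $a_k$ of one squared normal observation. Weighting by precision, summing by parts and correcting for the unknown mean gives $\hat\sigma^2$.

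One might hope to do better by searching the data for the dependent pairs. The next results show that this brings no asymptotic gain in the minimax sense.

#### 2.4.3. Necessity and Efficiency

For $0<\eta\le1/4$, let $\mathscr P_n(\eta)$ be the set of laws $N(\mu\mathbf 1,I+\rho A)$ such that $|\rho|\le\eta$, $A$ is the adjacency matrix of a set of disjoint pairs, and
$$|\sigma^2(n_k)-\sigma_n^2|\le1/n_k\quad\text{for all }k.$$
In this model the marginal variance is known and each unit has at most one neighbor.

**Theorem 2.2.** *Suppose that $\nu$ stays bounded as $n\to\infty$.*

*(i) No estimator of $\sigma_n^2$ is consistent uniformly over $\mathscr P_n(1/4)$.*

*(ii) Let $\varphi_n$ be possibly randomized tests of $\mu=0$ with asymptotic level at most $\alpha$ for i.i.d. $N(0,1)$ data. Suppose that, for some $\delta>0$, their power against i.i.d. $N(\pm\delta/\sqrt n,1)$ data converges to that of the oracle test. Then*
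$$\liminf_{n\to\infty}\ \sup_{P\in\mathscr P_n(1/4):\,\mu=0}\mathbf E_P\varphi_n>\alpha .$$

The theorem also applies along subsequences, so $\nu\to\infty$ cannot be weakened in Corollary 2.1(i).

For $B>0$, let $\mathscr G_n(B)$ be the set of laws $N(\mu\mathbf 1,\Sigma)$ with operator norm $\|\Sigma\|\le B$ and $|\sigma^2(n_k)-\sigma_n^2|\le B/n_k$ for all $k$.

**Theorem 2.3.** *If $\nu\to\infty$, then*
$$\lim_{n\to\infty}\ \inf_{\tilde\sigma^2}\ \sup_{P\in\mathscr G_n(B)}\nu\,\mathbf E_P(\tilde\sigma^2-\sigma_n^2)^2=2B^2,$$
*where the infimum is over all estimators. The estimator $\hat\sigma^2$ attains the limit.*

This is the asymptotic minimax risk for the variance of $\nu$ i.i.d. normal observations with variance at most $B$. Under the full order it equals $4B^2/\log n$.

#### 2.4.4. The Price of Ordering-Free Inference

The loss relative to the oracle vanishes to first order, so we measure it at the next order, in the spirit of Hodges and Lehmann (1970). For an interval $\bar X_n\pm R/\sqrt n$, define the *excess length*
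$$e_P(R)=\frac{\mathbf E_PR}{z\sigma_n}-1 .$$
An excess of order $1/\nu$ is meaningful only if coverage is controlled up to $o(1/\nu)$. This calls for a correction like that of Welch (1947).

Put $L=\nu^{1/5}$, $t_k=\log n_k$, $J=\{k:L\le t_k\le\log n-L\}$ and $\nu_J=\sum_{k\in J}w_k$. Define
$$s^2=\frac1{\nu_J}\sum_{k\in J}w_kD_k,\qquad
\hat V=\frac1{\nu_J^2}\sum_{\substack{k,l\in J\\|t_k-t_l|\le L}}w_kw_l(D_k-s^2)(D_l-s^2).$$
Let $\hat v$ be the point of $[0,L/\nu]$ nearest to $\hat V/s^4$, with $\hat v=0$ if $s=0$, and set
$$R^*=zs\{1+(1+z^2)\hat v/8\}.$$

For a fixed $C_0\ge1$, let $\mathscr H_n$ be the set of laws with a common mean that have a dependency graph of maximum degree at most $C_0$ and satisfy
$$\max_i\mathbf E(X_i-\mu)^8\le C_0,\qquad\sigma_n^2\ge1/C_0,\qquad|\sigma^2(n_k)-\sigma_n^2|\le C_0n_k^{-1/C_0}\ \text{ for all }k.$$
It contains $\mathscr P_n(1/4)$ when $C_0\ge105$.

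**Theorem 2.4.** *Suppose that $\nu\to\infty$, and fix $0<\eta\le1/4$.*

*(i) Uniformly over $P\in\mathscr H_n$, the interval $\bar X_n\pm R^*/\sqrt n$ has coverage $1-\alpha+o(1/\nu)$, and $e_P(R^*)=O(1/\nu)$. Moreover,*
$$\limsup_{n\to\infty}\sup_{P\in\mathscr P_n(\eta)}\nu\,e_P(R^*)\le\frac{z^2}4\Big(\frac{1+\eta}{1-\eta}\Big)^2 .$$

*(ii) Let $R_n\ge0$ be any statistics that are unchanged when a constant is added to all observations. If $\bar X_n\pm R_n/\sqrt n$ has coverage at least $1-\alpha-o(1/\nu)$ uniformly over $\mathscr P_n(\eta)$, then*
$$\liminf_{n\to\infty}\sup_{P\in\mathscr P_n(\eta)}\nu\,e_P(R_n)\ge\frac{z^2}4 .$$

The two bounds meet as $\eta\downarrow0$. The value $z^2/(4\nu)$ is also the leading term in the excess length of Student's interval with $\nu$ degrees of freedom.

Theorem 2.2 rules out oracle power for bounded $\nu$, but it does not rule out the rate $\sqrt n$. A few widely separated waves suffice for that.

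**Lemma 2.1.** *Let $K\ge2$ be fixed, $n_1\to\infty$, and $n_{k+1}/n_k\to\infty$ for $1\le k<K$. Then along any sequence of laws in $\mathscr H_n$, $T_n(\mu)$ converges in distribution to Student's $t$ with $K-1$ degrees of freedom.*

### 2.5. Inference with an Unknown Rate of Convergence

Now let the data be one infinite sequence observed in full order, and let $\hat\theta_m\in\mathbf R^d$ estimate $\theta$ from the first $m$ observations.

**Assumption 2.2.** For some unknown $\gamma>0$, the variables $\xi_m=m^\gamma\|\hat\theta_m-\theta\|$ satisfy the following conditions.

(i) They converge in distribution to a law with continuous CDF $F$, and $F(c)=1-\alpha$ has a unique solution $c$.

(ii) For all bounded Lipschitz $f$ and $f'$, $\operatorname{Cov}(f(\xi_m),f'(\xi_k))\to0$ whenever $m\to\infty$ and $k/m\to\infty$.

The idea is to fit a quantile line to past estimation errors on logarithmic axes and read it off at the current sample size. Let $\psi(x)=x(1-\alpha-1\{x<0\})$ and $y_m=\log(\|\hat\theta_m-\hat\theta_n\|+e^{-n})$. Let $(\hat b_0,\hat b_1)$ minimize
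$$\sum_{m=1}^n\frac1m\,\psi\big(y_m-b_0-b_1\log(n/m)\big).$$

**Theorem 2.5.** *Under Assumption 2.2, $n^\gamma e^{\hat b_0}\to_Pc$ and $P\{\|\hat\theta_n-\theta\|\le e^{\hat b_0}\}\to1-\alpha$.*

The radius is asymptotically the one that would be used if $\gamma$ and $F$ were known. The next lemma verifies the assumption for graphs whose degrees grow at an unknown polynomial rate.

**Lemma 2.2.** *Let $Z_1,Z_2,\dots$ have mean zero, bounded fourth moments and partial sums $S_m$. Suppose that for some $0\le\zeta<1$, the first $m$ variables have a dependency graph of maximum degree $O(m^\zeta)$, and $\operatorname{Var}(S_m)/m^{1+\zeta}\to\sigma^2\in(0,\infty)$. Put $\gamma=(1-\zeta)/2$. Then every scalar estimator with $\hat\theta_m=\theta+S_m/m+o_P(m^{-\gamma})$ satisfies Assumption 2.2.*

## 3. Conclusion

When the long-run variance is stable along the history of a sample, ignorance of the dependence ordering need not slow the rate of inference. What matters is the number $\nu$ of effective replications in that history. It decides whether oracle power is attainable, and it gives the sharp Gaussian constants for variance estimation and interval length.

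The results are asymptotic, and no simulation evidence is offered. Since $\nu$ is only about $7.9$ for a million fully ordered observations, the uncorrected normal critical value should not be expected to be accurate at such sizes. Theorem 2.3 shows that this slow accumulation of information belongs to the problem and cannot be avoided by choosing another estimator.

## 4. Appendix: Mathematical Proofs

Let $Z=(Z_1,\dots,Z_n)'$ and $Y_k=S_{n_k}/\sqrt{n_k}$. Constants $C$ and $c$ may change from line to line, except that $c$ is the quantile in the proof of Theorem 2.5. Let $W$ be the $n\times n$ matrix with $W_{ij}=1/(n_k+n_{k-1})$, where $k$ is the wave of $\max(i,j)$.

**Lemma 4.1.**

*(i) $Z'WZ=\sum_kw_kY_k^2$, $\ \sum_kw_k=\operatorname{tr}W=\operatorname{tr}W^2=\nu$, and $\|W\|\le4$.*

*(ii) $\sum_lw_le^{-|t_k-t_l|}=1$ for every $k$.*

*(iii) The indices $k$ with $t_k$ in any given interval of length one have total weight at most $e$. Hence for each $b>0$, $\sup_t\sum_kw_ke^{-b|t_k-t|}$ is bounded by a constant depending only on $b$.*

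*(iv) $\nu\le1+\frac12\log n$.*

Part (ii) says that $\nu$ is the magnitude of the set $\{t_k\}\subset\mathbf R$ in the sense of Leinster (2013).

**Proof:** We have $Z'WZ=\sum_k(S_{n_k}^2-S_{n_{k-1}}^2)/(n_k+n_{k-1})$. The coefficient of $Y_k^2$ is $(1+a_k)/2-(1-a_{k+1})/2=w_k$. The three expressions for $\nu$ follow by direct summation. Next, $0\le W_{ij}\le1/\max(i,j)$ and $\sum_jj^{-1/2}/\max(i,j)\le4i^{-1/2}$, so Schur's test gives $\|W\|\le4$.

For (ii), apply the identity for $Z'WZ$ to the indicator vector of $[n_k]$. This gives $n_k=\sum_lw_l\min(n_k,n_l)^2/n_l$, and we divide by $n_k$. For (iii), apply (ii) at any $t_k$ in the interval. For (iv), note that $a_1=1$ and $a_k=\tanh\{(t_k-t_{k-1})/2\}$ for $k\ge2$. $\blacksquare$

Since $D_k=(Y_k-\sqrt{n_k/n}\,Y_K)^2$, part (ii) with $k=K$ gives
$$(\nu-1)\hat\sigma^2=Z'WZ+r_n,\qquad r_n=Y_K^2-2Y_K\sum_kw_k\sqrt{n_k/n}\,Y_k. \tag{4.1}$$
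By parts (i) and (iii),
$$\mathbf EZ'WZ=\nu(\sigma_n^2+\beta_n),\qquad\|r_n\|_2\le C\max_k\|Y_k\|_4^2. \tag{4.2}$$

**Proof of Theorem 2.1:** Let $\gamma_{ij}=\operatorname{Cov}(X_i,X_j)$. For indices $i_1,\dots,i_4$, not necessarily distinct, let $A=\{i_1,\dots,i_4\}$. We claim that
$$|\operatorname{cum}(X_{i_1},\dots,X_{i_4})|+|\gamma_{i_1i_2}\gamma_{i_1i_3}\gamma_{i_1i_4}|\le Cc(A). \tag{4.3}$$
This is clear for a singleton. Otherwise, take a partition $(A_1,A_2)$ attaining $c(A)$, and replace the two subvectors by independent copies with the same respective laws. The cumulant becomes zero. Each mixed moment of order at most four either stays the same or changes by a covariance of two monomials of degree at most three, which is at most $Cc(A)$. The cumulant is a fixed polynomial in these bounded moments, so it was at most $Cc(A)$. The partition also separates $i_1$ from one of $i_2,i_3,i_4$, so one of the three covariances is at most $Cc(A)$. This proves (4.3).

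For a checkpoint $m$, summing $c(A)$ over $[m]^4$ gives at most $C\{m+\sum_{r=2}^4m^r\lambda_m(r)\}\le Cm$. Therefore
$$\sum_{[m]^4}|\operatorname{cum}(X_{i_1},\dots,X_{i_4})|\le Cm,\qquad\sum_{i\le m}\Big(\sum_{j\le m}|\gamma_{ij}|\Big)^3\le Cm .$$
For $k\le l$, Hölder's inequality and the second bound give $|\operatorname{Cov}(S_{n_k},S_{n_l})|\le Cn_k^{2/3}n_l^{1/3}$. It follows that $\|Y_k\|_4\le C$ and
$$|\operatorname{Cov}(Y_k^2,Y_l^2)|\le2\operatorname{Cov}(Y_k,Y_l)^2+|\operatorname{cum}(Y_k,Y_k,Y_l,Y_l)|\le C\Big\{\Big(\frac{n_k}{n_l}\Big)^{1/3}+\frac1{n_k}\Big\}.$$
Lemma 4.1(iii) now gives $\operatorname{Var}(Z'WZ)\le C\nu$. The theorem follows from (4.1) and (4.2), since $\sigma_n^2+\beta_n$ is bounded. $\blacksquare$

**Proof of Corollary 2.1:** Part (i) follows from Theorem 2.1 and Slutsky's lemma. In (ii), every $m$ is the last checkpoint of row $m$, so $\sup_m\|S_m/\sqrt m\|_4<\infty$. Uniform integrability gives $\sigma^2(m)\to\sigma^2$. The checkpoints below any fixed number have bounded total weight, so $\beta_n\to0$. $\blacksquare$

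The lower bounds rest on a random set of pairs whose edge probabilities are nearly proportional to $W$.

**Lemma 4.2.** *For each integer $M\ge8$ there is a random set $\mathcal M$ of disjoint pairs in $[n]$ with the following properties.*

*(i) For each checkpoint $m$, the number of pairs contained in $[m]$ lies in $[m/M-2,\,m/M]$.*

*(ii) For each set $E$ of pairs, $P\{E\subset\mathcal M\}\le\prod_{ij\in E}2W_{ij}/(M-4)$.*

**Proof:** In each block $\{(j-1)M+1,\dots,jM\}$, $2\le j\le\lfloor n/M\rfloor$, choose a *leader* uniformly and independently. The leaders then choose partners in increasing order. A leader in wave $k$ chooses among the units of $[n_k]$ that are neither leaders nor already partners. The choice is proportional to weight two for a unit in an earlier wave and weight one for a unit in wave $k$.

A pair lies in $[n_k]$ exactly when its leader does, which proves (i).

The total weight of $[n_k]$ is $n_k+n_{k-1}$. When a leader in wave $k$ chooses, at most $2n_k/M$ of these units are unavailable. The available weight is thus at least $(n_k+n_{k-1})(1-4/M)$.

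Now orient each pair of $E$ from leader to partner. The designated units are all leaders with probability at most $M^{-|E|}$. Given the leaders and the earlier choices, each prescribed choice has probability at most its weight times $W_{ij}/(1-4/M)$. For each pair, the weights of its two orientations add up to two. Summing over orientations proves (ii). $\blacksquare$

For $|\rho|\le1/4$, let $Q$ be the mixture over $\mathcal M$ of the laws $N(0,I+\rho A)$, where $A$ is the adjacency matrix of $\mathcal M$. By Lemma 4.2(i), each component satisfies, at every checkpoint $m$,
$$\sigma^2(m)=1+\frac{2\rho}M-\frac{2\rho\,\epsilon_m}m\quad\text{for some }\epsilon_m\in[0,2]. \tag{4.4}$$
Hence each component belongs to $\mathscr P_n(\eta)$ if $|\rho|\le\eta$. Let $P_0=N(0,I)$, with expectation $\mathbf E_0$, and let $\Lambda=dQ/dP_0$.

**Lemma 4.3.** *With $\tau=2|\rho|/(M-4)\le1/8$,*
$$\mathbf E_0\Lambda^2\le\exp\Big\{\frac{\tau^2\nu}{2(1-\rho^2)(1-16\tau^2)}\Big\}.$$

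**Proof:** Given $\mathcal M$, the likelihood ratio is a product over pairs of the Mehler kernel $\sum_{j\ge0}\rho^jh_j(x)h_j(y)$, where the $h_j$ are the orthonormal Hermite polynomials. Take two independent copies of $\mathcal M$, colored red and blue. Their union consists of paths and alternating cycles, where a common pair counts as a cycle with two edges. Under $P_0$, the kernels on a path integrate to one. Those on a cycle with $2l$ edges integrate to $1+b_l$, where $b_l=\rho^{2l}/(1-\rho^{2l})$. So $\mathbf E_0\Lambda^2$ is the expected product of $1+b_l$ over the cycles.

Expand this product over families of vertex-disjoint colored cycles, and apply Lemma 4.2(ii) to each color. Dropping the disjointness restriction gives
$$\mathbf E_0\Lambda^2\le\exp\Big\{\sum_{l\ge1}b_l\sum_{\mathcal C}\ \prod_{ij\in\mathcal C}\frac{2W_{ij}}{M-4}\Big\},$$
where $\mathcal C$ runs over all alternately colored cycles on $[n]$ with $2l$ edges. Each such cycle corresponds to $2l$ closed walks that begin with a red edge. The exponent is therefore at most
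$$\frac1{1-\rho^2}\sum_{l\ge1}\frac{\tau^{2l}\operatorname{tr}W^{2l}}{2l}.$$
By Lemma 4.1(i), $\operatorname{tr}W^{2l}\le16^{l-1}\nu$, and the bound follows. $\blacksquare$

**Proof of Theorem 2.2:** Take $M=8$ and $\rho=1/4$. By Lemma 4.3, $\mathbf E_0\Lambda^2$ is bounded, so convergence in probability under $P_0$ implies the same convergence under $Q$. By (4.4), $\sigma_n^2\to17/16$ uniformly over the components of $Q$, while $\sigma_n^2=1$ under $P_0$. This proves (i).

For (ii), let $Y=\sqrt n\bar X_n$ and $\varphi^*=1\{|Y|>z\}$. The equal mixture of the two alternatives has likelihood ratio $e^{-\delta^2/2}\cosh(\delta Y)$. The assumptions on level and power give
$$\mathbf E_0\big[(\varphi^*-\varphi_n)\{\cosh(\delta Y)-\cosh(\delta z)\}\big]\le o(1).$$
The integrand equals $|\varphi^*-\varphi_n|\,|\cosh(\delta Y)-\cosh(\delta z)|$, and $Y\sim N(0,1)$ under $P_0$. Thus $\varphi_n-\varphi^*\to0$ in probability under $P_0$, and hence under $Q$. Consequently $\mathbf E_Q\varphi_n\to2\Phi(-4z/\sqrt{17})>\alpha$. $\blacksquare$

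From now on, when $\nu\to\infty$ and $h\in\mathbf R$ is fixed, let $Q_h$ and $\Lambda_h$ denote the mixture and its likelihood ratio for
$$M=\lceil\nu^{1/4}\rceil,\qquad\rho=hM/\sqrt{2\nu}.$$
These are defined for large $n$, and $\rho\to0$. By (4.4) and Lemma 4.1(iv), uniformly over the components of $Q_h$,
$$\sigma_n^2=1+h\sqrt{2/\nu}+o(1/\nu). \tag{4.5}$$

**Lemma 4.4.** *Let $\nu\to\infty$ and $H_n=(X'WX-\nu)/\sqrt{2\nu}$. Under $P_0$, $H_n\to_dN(0,1)$ and $\|\Lambda_h-e^{hH_n-h^2/2}\|_2\to0$ for each $h$.*

**Proof:** Under a component of $Q_h$, with covariance $\Sigma=I+\rho A$, the form $X'WX$ is a weighted sum of independent $\chi^2_1$ variables. The weights are the eigenvalues of $\Sigma^{1/2}W\Sigma^{1/2}$. They are at most five, and their squares add up to $\nu(1+O(|\rho|))$. By (4.4) and Lemma 4.1(iii), the mean of the form is $\nu+h\sqrt{2\nu}+O(1)$. Lyapunov's theorem gives $H_n\to_dN(h,1)$ along any sequence of components, and hence under $Q_h$. By Fatou's lemma,
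$$\liminf\mathbf E_0[\Lambda_he^{hH_n-h^2/2}]\ge e^{h^2}.$$
The moment generating function of $\chi^2_1$ gives $\mathbf E_0e^{2hH_n-h^2}\to e^{h^2}$. Lemma 4.3 gives $\limsup\mathbf E_0\Lambda_h^2\le e^{h^2}$. Expanding the squared norm completes the proof. $\blacksquare$

Lemma 4.4 says that the family $(Q_h)$ is locally asymptotically normal with unit information. The Hájek–Le Cam minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) then gives, for any statistics $\hat h_n$ and any $N>0$,
$$\sup_{I\subset\mathbf R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}\mathbf E_{Q_h}[(\hat h_n-h)^2\wedge N]\ \ge\ \int(x^2\wedge N)\,d\Phi(x). \tag{4.6}$$
The right side tends to one as $N\to\infty$.

**Proof of Theorem 2.3:** On $\mathscr G_n(B)$ we have $\operatorname{Var}(Z'WZ)=2\operatorname{tr}\{(W\Sigma)^2\}\le2B^2\nu$. Also $\nu|\beta_n|\le CB$ and $\|Y_k\|_4^2\le CB$. By (4.1) and (4.2),
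$$\|\hat\sigma^2-\sigma_n^2\|_2\le\frac{B\sqrt{2\nu}+CB}{\nu-1},$$
which gives the upper bound.

For the lower bound, fix $0<B'<B$ and multiply data from $Q_h$ by $\sqrt{B'}$. For large $n$, all the rescaled components lie in $\mathscr G_n(B)$. Given an estimator $\tilde\sigma^2$, put $\hat h_n=\sqrt{\nu/2}\,(\tilde\sigma^2/B'-1)$. By (4.5),
$$\nu(\tilde\sigma^2-\sigma_n^2)^2=2B'^2(\hat h_n-h+o(1))^2$$
uniformly over the components. Average over them, apply (4.6), and let $N\to\infty$ and $B'\uparrow B$. $\blacksquare$

In the next two proofs, $g(x)=2\Phi(x)-1$. Thus $g(z)=1-\alpha$ and $g''(z)=-zg'(z)$.

**Proof of Theorem 2.4(i):** All bounds are uniform over $\mathscr H_n$. Lemma 4.1(iii) gives $\nu_J=\nu-O(L)$.

*Step 1: Decoupling.* The graph can be colored with a bounded number of colors so that each color class is an independent family. The Marcinkiewicz–Zygmund inequality then gives $\|\sum_{i\in A}Z_i\|_8\le C|A|^{1/2}$ for every set $A$.

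Let $\mathcal F_t=\sigma(Z_i:i\le e^t)$. Obtain $Y_k^{(t)}$ from $Y_k$ by deleting the units $i\le e^t$ and their neighbors. The family $(Y_k^{(t)})_k$ is independent of $\mathcal F_t$, and
$$\|Y_k-Y_k^{(t)}\|_8\le C\min\{1,e^{-(t_k-t)/2}\}. \tag{4.7}$$

We use a mixingale bound in the manner of McLeish (1975). Let $q\in\{2,4\}$ and $b\ge0$. Suppose that each $\xi_k$, $k\in J$, is centered and $\mathcal F_{t_k+b}$-measurable, with $\|\mathbf E[\xi_k|\mathcal F_t]\|_q\le a\min\{1,e^{-(t_k-b-t)/2}\}$ for all $t$. Then
$$\Big\|\sum_{k\in J}w_k\xi_k\Big\|_q\le Ca(1+b)\sqrt\nu. \tag{4.8}$$
To see this, write the sum as $\sum_{t=0}^\infty d_t$, with martingale differences $d_t$ relative to $(\mathcal F_t)$. They satisfy
$$\|d_t\|_q\le Ca\sum_kw_ke^{-(|t-t_k|-b)_+/2}.$$
Each of these bounds is at most $Ca(1+b)$, and their sum over $t$ is at most $Ca(1+b)\nu$. Burkholder's inequality $\|\sum_td_t\|_q^2\le C\sum_t\|d_t\|_q^2$ gives (4.8).

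*Step 2: The statistic with known mean.* Let $s_1^2,\hat V_1,\hat v_1,R_1$ be defined like $s^2,\hat V,\hat v,R^*$, with $Y_k^2$ in place of $D_k$. Put
$$\Delta=s_1^2/\sigma_n^2-1,\qquad v=\mathbf E\Delta^2,\qquad U_k=Y_k^2-\sigma^2(n_k).$$
Stability gives $\mathbf E\Delta=O(e^{-cL})$. By (4.7), we may apply (4.8) to $U_k$ with $b=0$ and $q=4$. Hence
$$\|\Delta\|_4\le C\nu^{-1/2},\qquad v\le C/\nu,\qquad P\{|\Delta|>1/2\}\le C\nu^{-2}. \tag{4.9}$$

Next we compare $\hat V_1$ with $\sigma_n^4v$ in $L^2$. There are three errors.

- Replacing each factor $Y_k^2-s_1^2$ by $U_k$ costs $O(L\nu^{-3/2})$. Indeed, the factors change by $O(\nu^{-1/2})$ in $L^4$, and the normalized weights add up to $O(L/\nu)$.
- Replacing each $U_kU_l$ by its mean costs $O(L^2\nu^{-3/2})$. This is (4.8) with $q=2$, $b=L$, $a=CL$ and $\xi_k=\sum_{l\in J:|t_l-t_k|\le L}w_l(U_kU_l-\mathbf EU_kU_l)$.
- Adding the omitted pairs costs $O(e^{-L/2})$, since (4.7) gives $|\mathbf EU_kU_l|\le Ce^{-|t_k-t_l|/2}$.

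What remains is $\operatorname{Var}(s_1^2)=\sigma_n^4v+O(e^{-cL})$. Since $L=\nu^{1/5}$, we obtain $\|\hat V_1-\sigma_n^4v\|_2=o(1/\nu)$. For large $n$, $v\in[0,L/\nu]$. Treating the events $|\Delta|\le1/2$ and $|\Delta|>1/2$ separately and using (4.9) gives $\|\hat v_1-v\|_2=o(1/\nu)$.

Now let
$$r=R_1/\sigma_n=z\sqrt{1+\Delta}\,\{1+(1+z^2)\hat v_1/8\}.$$
For all $\Delta\ge-1$, $|\sqrt{1+\Delta}-1-\Delta/2+\Delta^2/8|\le C|\Delta|^3$. Therefore
$$\mathbf E(r-z)=\frac{z^3v}8+o(1/\nu),\qquad\mathbf E(r-z)^2=\frac{z^2v}4+o(1/\nu),\qquad\mathbf E|r-z|^3=o(1/\nu). \tag{4.10}$$
In the Taylor expansion of $g$ at $z$, the first two terms cancel, so $\mathbf Eg(r)=1-\alpha+o(1/\nu)$.

*Step 3: Coverage and length.* For $k\in J$, $\|D_k-Y_k^2\|_4\le Ce^{-L/2}$. Thus $s^2-s_1^2$ and $\hat V-\hat V_1$ are $O(e^{-L/2})$ in $L^2$. Because $\hat v$ is truncated, $R^*$ is a uniformly Lipschitz function of $(s^2,\hat V)$ on $\{s^2\ge\sigma_n^2/4\}$. Hence $|R^*-R_1|\le Ce^{-L/4}$ outside an event of probability $O(\nu^{-2})$. Both variables are bounded in $L^8$, so $\mathbf E|R^*-R_1|=o(1/\nu)$. By (4.10),
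$$e_P(R^*)=z^2v/8+o(1/\nu). \tag{4.11}$$

Take $t=\log n-L$. Then $R_1$ is $\mathcal F_t$-measurable and hence independent of $Y_K^{(t)}$, while $\|Y_K-Y_K^{(t)}\|_8\le Ce^{-L/2}$.

We use the following consequence of Chen and Shao (2004, Theorem 2.7). Consider a sum of $m$ centered variables with bounded third moments, a dependency graph of bounded degree, and variance of order $m$. After standardization it is within $O(m^{-1/2})$ of $N(0,1)$ in Kolmogorov distance. Together with Lemma 4.1(iv), this puts $Y_K^{(t)}/\sigma_n$ within $O(e^{-cL})$ of $N(0,1)$. Conditioning on $R_1$ gives
$$P\{|Y_K|\le R^*\}=\mathbf Eg(r)+o(1/\nu)=1-\alpha+o(1/\nu).$$

Finally, let $P\in\mathscr P_n(\eta)$. The quadratic form $\nu_Js_1^2$ has a matrix with entries between zero and $W_{ij}$. So $\operatorname{Var}(s_1^2)\le2(1+\eta)^2\nu/\nu_J^2$, while $\sigma_n^2\ge1-\eta$. Substituting in (4.11) completes the proof. $\blacksquare$

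**Proof of Theorem 2.4(ii):** Fix $h$ and a component $P=N(0,\Sigma)$ of $Q_h$. It lies in $\mathscr P_n(\eta)$ for large $n$. All bounds are uniform over components. Put $r=R_n/\sigma_n$. We may assume $\mathbf Er<\infty$.

The statistic $R_n$ is a function of the residuals $X-\bar X_n\mathbf 1$. Given the residuals,
$$Y_K/\sigma_n\sim N(\kappa U,1-\kappa^2),$$
where $U$ is a standard normal function of them. The conditional variance of $\bar X_n$ is the variance $1/(\mathbf 1'\Sigma^{-1}\mathbf 1)$ of the generalized least squares estimator. If $p\le2/M$ is the fraction of paired units, then
$$\frac1{1-\kappa^2}=\frac{(\mathbf 1'\Sigma\mathbf 1)(\mathbf 1'\Sigma^{-1}\mathbf 1)}{n^2}=1+\frac{p(1-p)\rho^2}{1+\rho}.$$
Hence $\kappa^2=O(M/\nu)=O(\nu^{-3/4})$.

The conditional coverage is $g(r)+\Gamma(r,U)$, where
$$\Gamma(x,u)=\Phi\Big(\frac{x-\kappa u}{\sqrt{1-\kappa^2}}\Big)+\Phi\Big(\frac{x+\kappa u}{\sqrt{1-\kappa^2}}\Big)-2\Phi(x).$$
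The terms linear in $\kappa u$ cancel, so $|\Gamma|+|\partial_x\Gamma|\le C\kappa^2(1+u^2)$. Also $\mathbf E\Gamma(z,U)=0$, since $Y_K/\sigma_n$ is standard normal.

Define $\ell(x)=g(z)+g'(z)(x-z)-g(x)$ for $x\ge0$. This function is convex, it is asymptotic to $zg'(z)(x-z)^2/2$ near $z$, and $\ell(x)\ge c\{(x-z)^2\wedge1\}$. By the Cauchy–Schwarz inequality,
$$|\mathbf E\Gamma(r,U)|=|\mathbf E[\Gamma(r,U)-\Gamma(z,U)]|\le C\kappa^2\{\mathbf E\ell(r)\}^{1/2}.$$
Since $\kappa^4=o(1/\nu)$, the coverage assumption gives, for each fixed $\varepsilon\in(0,1)$,
$$g'(z)\mathbf E(r-z)=\mathbf E\ell(r)+\mathbf Eg(r)-(1-\alpha)\ge(1-\varepsilon)\mathbf E\ell(r)-o(1/\nu).$$

Put $\hat h_n=\sqrt{2\nu}(R_n/z-1)$. By (4.5), $r-z=z(\hat h_n-h+o(1))/(\sigma_n\sqrt{2\nu})$. On each side of $z$, $\ell$ increases with the distance from $z$. So for each fixed $N$,
$$\nu\ell(r)\ge\frac{z^3g'(z)}4\{(\hat h_n-h)^2\wedge N\}-o(1).$$
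Combining the last two displays,
$$\nu\,e_P(R_n)\ge(1-\varepsilon)\frac{z^2}4\mathbf E_P[(\hat h_n-h)^2\wedge N]-o(1).$$
Average over the components of $Q_h$, apply (4.6), and let $N\to\infty$ and $\varepsilon\to0$. $\blacksquare$

**Proof of Lemma 2.1:** The bound (4.7) does not require $\nu\to\infty$. Apply it with $t=t_{k-1}$ for $k\ge2$. Up to $o_P(1)$, $Y_k$ is then independent of $(Y_1,\dots,Y_{k-1})$. The normal approximation quoted in Step 3 and stability give $(Y_1,\dots,Y_K)/\sigma_n\to_dN(0,I_K)$. Moreover $w_k\to1$, $\nu\to K$, $D_K=0$, and $D_k=Y_k^2+o_P(1)$ for $k<K$. The continuous mapping theorem finishes the proof. $\blacksquare$

**Proof of Theorem 2.5:** Continuity of $F$ implies $c>0$. Define
$$f_t(x)=\psi(\log(x/c)-t)-\psi(\log(x/c)),$$
extended to $x=0$ by continuity. For $t$ in a bounded set, these functions are uniformly bounded and uniformly Lipschitz. Also $|f_t-f_{t'}|\le|t-t'|$.

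Put $x_m=\log(n/m)/\log n$ and $\tilde\xi_m=m^\gamma e^{y_m}$, and change parameters to
$$u_0=b_0+\gamma\log n-\log c,\qquad u_1=(b_1-\gamma)\log n .$$
Up to an additive term free of $u$ and a positive factor, the criterion is the convex function
$$\Psi_n(u)=\frac1{\log n}\sum_{m=1}^n\frac1mf_{u_0+u_1x_m}(\tilde\xi_m).$$

Fix $u$. Since $|\tilde\xi_m-\xi_m|\le(m/n)^\gamma(\xi_n+n^\gamma e^{-n})$, replacing $\tilde\xi_m$ by $\xi_m$ changes $\Psi_n(u)$ by $O_P(1/\log n)$. After this replacement the variance tends to zero. Indeed, for fixed $N$ the pairs $m\le k$ with $m\le N$ or $k\le Nm$ have vanishing total weight. The covariances of the other pairs are uniformly small for large $N$, by Assumption 2.2(ii) and equicontinuity in $t$.

The mean converges to $\int_0^1\phi(u_0+u_1x)\,dx$, where $\phi(t)=\int f_t\,dF$. We have $\phi(0)=0$ and $\phi'(t)=F(ce^t)-(1-\alpha)$, so $\phi(t)>0$ for $t\ne0$. The limit is therefore uniquely minimized at $u=0$.

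If convex criteria converge pointwise in probability to a finite function with a unique minimizer, their minimizers converge in probability to that point (Newey and McFadden, 1994, Theorem 2.7). Hence $\hat u_0\to_P0$, which is the first claim. The second follows from Slutsky's lemma. $\blacksquare$

**Proof of Lemma 2.2:** We use the differential equation method of Tikhomirov (1980). Let $s_m^2=\operatorname{Var}(S_m)$. For $m\le k$, put
$$U=S_m/s_m,\qquad V=S_k/s_k,\qquad\chi(u,t)=\mathbf Ee^{\mathrm iuU+\mathrm itV}.$$
Let $N_l$ be the neighborhood of $l$ in the graph on $[k]$, including $l$ itself, so that $|N_l|\le d=Ck^\zeta$. Let $U_l$ and $V_l$ be the contributions of $N_l$ to $U$ and $V$. Since $Z_l$ is independent of $(U-U_l,V-V_l)$,
$$\partial_t\chi=\frac{\mathrm i}{s_k}\sum_{l\le k}\mathbf E\big[Z_le^{\mathrm iuU+\mathrm itV}(1-e^{-\mathrm iuU_l-\mathrm itV_l})\big].$$
The last factor is $\mathrm itV_l+O(|uU_l|+t^2V_l^2)$. Because $\sum_l|N_l\cap[m]|\le md$,
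$$\frac1{s_k}\sum_l\mathbf E|Z_lU_l|\le\frac{Cmd}{s_ms_k}=O((m/k)^\gamma),\qquad\frac1{s_k}\sum_l\mathbf E|Z_l|V_l^2\le\frac{Ckd^2}{s_k^3}=O(k^{-\gamma}).$$
The variable $s_k^{-1}\sum_lZ_lV_l$ has mean one. It is a sum of at most $kd$ products, each correlated with at most $4d^2$ others, so its variance is $O(kd^3/s_k^4)=O(k^{-2\gamma})$. Hence, for bounded $t$,
$$\partial_t\chi=-t\chi+O\big(|u|(m/k)^\gamma+k^{-\gamma}\big).$$
Taking $u=0$ shows that $S_k/s_k\to_dN(0,1)$. If $m\to\infty$ and $k/m\to\infty$, the same equation then gives $\chi(u,t)\to e^{-(u^2+t^2)/2}$. So $(\xi_m,\xi_k)$ converges to a pair of independent copies of $\sigma|N(0,1)|$, which gives both parts of Assumption 2.2. $\blacksquare$
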